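# Binary Quantized Neural Networks Attain the Counting Bound for Every Polynomial Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with a binary first layer stores $d$ bits per neuron. We ask how many of these bits the architecture wastes, and show that at high precision the wasted fraction tends to zero. For a polynomial activation of any fixed degree $k\ge2$, the width needed to reproduce every binary network to $b$ bits is $(1+o(1))\,b\,d^{k-1}/k!$ whenever $\log d\ll b\ll d$. For the bilinear activation of Bartan and Pilanci it is $(1/4+o(1))\,bd$. Both values match the counting lower bound, and both are attained with an arbitrarily small relative increase of the $\ell_1$ regularizer. The construction places a polar code in the binary digits of the second layer weights, and its analysis uses the polynomial Freiman–Ruzsa theorem. It also determines, to leading order, the generalized covering radii of high-rate Reed–Muller codes over a wide range.

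## 1 Introduction

This paper is about the storage efficiency of quantized two-layer networks. Bartan and Pilanci [3] round the solution of a semidefinite program (SDP) to a network of $m$ bilinear neurons with weights in $\{-1,1\}$. They point out that its first layer occupies only $2md$ bits. How does this compare with the number of bits that *any* description of the same function would need?

A loss would not be surprising. Factorized models have symmetries, so many choices of weights give the same function. Moreover, the natural way to reach high accuracy is to freeze some weights and solve linear equations for the others, and frozen weights carry no information.

We show that there is asymptotically no loss. Let $m^*(d,b)$ be the least width at which every binary network, however wide, can be reproduced with relative error $2^{-b}$, in the norm defined in Section 2. If $b/\log d\to\infty$ and $b/d\to0$, then

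$$
m^*(d,b)=(1+o(1))\cdot
\begin{cases}
b\,d^{k-1}/k! & \text{for a polynomial activation of degree } k\ge2,\\
b\,d/4 & \text{for the bilinear activation.}
\end{cases}
\tag{1}
$$

The first layer then holds $(1+o(1))b$ bits per dimension of the function space. This is an existence result, and we do not give a polynomial-time algorithm.

### 1.1 Prior work

The polynomial-time sampling method of [3] uses a width proportional to $1/\epsilon^2$ for error $\epsilon$, which is exponential in $b$. At the other extreme, $O(d^k)$ neurons always suffice by linear algebra. Sums of scaled binary rank-one matrices are used to compress weights in [11, 12]. Exponential decay of the error with the width is observed experimentally in [12].

Modulo two, our problem concerns covering radii of Reed–Muller codes. In the relevant regime, the upper and lower bounds of Cohen and Litsyn [4] differ by a factor $k$. The same gap appears in the bounds of Elimelech, Wei and Schwartz [6] for covering $t$ vectors at once. Combined with our Theorem 1, those upper bounds would give $k$ times the width in (1). We remove this factor as $t\to\infty$.

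We use Arıkan's source polarization [2]. Over a vector alphabet, polarization can stop at intermediate subspaces [10]. Abbe, Sandon, Shashkov and Viazovska [1] combined the entropic polynomial Freiman–Ruzsa theorem [8] with linear symmetry to force entropy growth in Reed–Muller codes. Lemma 2 adapts their argument, and that idea is theirs. Our contribution is to run polarization across the digits of the second layer, to start it from a nearly lossless family of networks, and to turn the entropy estimate into exact representation of every target.

The last step uses a hybrid argument familiar from extractors [13] and a multilinear analogue of the count of biased polynomials in [9]. The regularizer is controlled by sampling together with the Bohnenblust–Hille inequality, a combination used for learning in [7].

### 1.2 Notation

Logarithms and entropies $H(\cdot)$ are in base two. We write $[d]=\{1,\dots,d\}$ and $w^S=\prod_{i\in S}w_i$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{[d]}$. The degree $k\ge2$ is fixed, and $D=\binom dk$. Vectors of length $D$ are indexed by the $k$-subsets of $[d]$. Implied constants, and the meaning of "large $d$", may depend on $k$ and on the fixed tolerances $\delta,\varepsilon$.

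## 2 Lifting Binary Digits to Network Weights

We treat two architectures together, and write $\kappa$ for the number of first layer bits per neuron.

- **Polynomial activation.** A neuron is $x\mapsto\sigma(x^Tu)$, where $u\in\{-1,1\}^d$ and $\sigma$ has degree $k$. Here $\kappa=d$.
- **Bilinear activation.** A neuron is $x\mapsto(x^Tu)(x^Tv)$, where $u,v\in\{-1,1\}^d$. Here $k=2$ and $\kappa=2d$.

A network of width $m$ is a linear combination of $m$ neurons with real coefficients $\alpha_j$. Its *weight* is $\sum_j|\alpha_j|$, which up to scaling is the regularizer of [3]. Let $\mathcal F$ be the span of all neurons. For $f\in\mathcal F$, let $\|f\|$ be the least weight of a network computing $f$. This is a norm.

### 2.1 Integer features

Write $u=\mathbf 1-2w$ and $v=\mathbf 1-2w'$ with $w,w'\in\{0,1\}^d$. The *feature vector* $\phi\in\{0,1,2\}^D$ of a neuron is

$$
\phi_S=w^S\quad\text{(polynomial)},\qquad \phi_{\{i,l\}}=w_iw'_l+w'_iw_l\quad\text{(bilinear)}.
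$$

There are linearly independent functions $\chi_S\in\mathcal F$ with $\|\chi_S\|\le2^k$, and a fixed set of $O(d^{k-1})$ *auxiliary neurons*, such that every neuron equals

$$
\sum_{|S|=k}\phi_S\,\chi_S+\psi, \tag{2}
$$

where $\psi$ is a network of auxiliary neurons of weight $O(d^{k-1})$.

To see this in the polynomial case, expand the neuron as a multilinear polynomial $\sum_{|S|\le k}w^S\chi_S$ in $w$. By Möbius inversion, $\chi_S$ is an alternating sum of the $2^{|S|}$ neurons with $w$ supported in $S$. The auxiliary neurons are those for which $w$ has fewer than $k$ ones. For $|S|=k$, the only squarefree monomial of degree $k$ in $\chi_S$ is $x^S$, and its coefficient is nonzero. This gives independence.

In the bilinear case, put $s=\mathbf 1^Tx$. Then

$$
(x^Tu)(x^Tv)=\sum_{i<l}\phi_{\{i,l\}}\,4x_ix_l+\sum_i4w_iw_i'x_i^2-2s\,(w+w')^Tx+s^2 .
$$

Since $2x_i=s-(s-2x_i)$, we may take $\chi_{\{i,l\}}=4x_ix_l$, with auxiliary neurons $s^2$, $s(s-2x_i)$ and $(s-2x_i)^2$.

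### 2.2 Reduction to arithmetic modulo two

A second layer weight has many binary digits, so one neuron can act on several digits of the target. If these digits are far apart, the carries between them are cheap to repair.

**Theorem 1 (Reduction to arithmetic modulo two).** *Suppose that any $t$ vectors of $\mathbb F_2^D$ lie in the span modulo two of some $M$ feature vectors. Let $q\ge1$ be an integer. Then every $Z\in\mathbb Z^D$ with $\|Z\|_\infty<2^{tq}$ is an integer combination $\sum_j\alpha_j\phi_j$ of at most*

$$
qM+O\big(t\,d^{k-1}\log(2M)\big)
$$

*feature vectors, with $\sum_j|\alpha_j|=O(tMd^{k-1}2^{tq})$.*

The proof is in Section A.1. Our goal is now to obtain $M\approx tD/\kappa$ for a large constant $t$.

## 3 Symmetry and Polarization of Quantized Neurons

Identify $\mathbb F_2^D$ with the exterior power $E=\bigwedge^k\mathbb F_2^d$, with standard basis $(e_S)$. The group $G=GL_d(\mathbb F_2)$ acts on $E$.

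A list of neurons *realizes* $T\in E$ if its feature vectors sum to $T$ modulo two. In the polynomial case we also require the lower moments $\sum_jw_j^S$, $|S|<k$, to be even. Let $\operatorname{cost}(T)$ be the least length of such a list. This function is subadditive. For tuples, define

$$
\operatorname{cost}(T_1,\dots,T_t)=\min\Big\{\sum_l\operatorname{cost}(X_l)\;:\;T_1,\dots,T_t\in\operatorname{span}(X_1,X_2,\dots)\Big\}.
$$

If every $t$-tuple has cost at most $M$, the hypothesis of Theorem 1 holds.

**Lemma 1 (Properties of the cost).**

1. *$\operatorname{cost}(AT)=\operatorname{cost}(T)$ for all $A\in G$.*
2. *Every $T$ has cost at most $2^kd^{k-1}$. If $\pi:\mathbb F_2^d\to\mathbb F_2^{d-r}$ is a linear surjection, every element of $\ker\bigwedge^k\pi$ has cost at most $2^krd^{k-2}$.*
3. *For $0<\delta<1/4$ and large $d$, there is $g=\Omega(d^{k-1})$ such that at least $2^{(1-2\delta)\kappa g}$ elements of $E$ have cost at most $g$.*

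The proof is in Section A.2. Part 3 gives networks that waste few bits but reach only a tiny part of $E$. We will combine many of them without losing this efficiency.

### 3.1 Entropy growth

For distributions $\mu,\nu$ on $E$, the Ruzsa distance is

$$
\operatorname{dist}(\mu,\nu)=H(\mu*\nu)-\tfrac12H(\mu)-\tfrac12H(\nu).
$$

It is symmetric, obeys the triangle inequality, and satisfies $|H(\mu)-H(\nu)|\le2\operatorname{dist}(\mu,\nu)$. Gowers, Green, Manners and Tao [8, Theorem 1.8] proved that for any distributions $\mu,\nu$ on a finite vector space over $\mathbb F_2$, there is a subspace $V$ whose uniform distribution $\mathcal U_V$ satisfies

$$
\operatorname{dist}(\mu,\mathcal U_V)+\operatorname{dist}(\nu,\mathcal U_V)\le11\operatorname{dist}(\mu,\nu). \tag{3}
$$

**Lemma 2 (Entropy growth).** *Let $d>k$. Let $(X,W)\in E\times E^l$ have a law invariant under the simultaneous action of $G$, and let $(X',W')$ be an independent copy. If $H(X\mid W)=zD$, then*

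$$
\gamma:=H(X+X'\mid W,W')-H(X\mid W)\ \ge\ \frac{z(1-z)D}{48}.
$$

*Proof.* We first check that $E$ is irreducible. For $i\ne j$, let $N_{ij}$ be the action of the transvection $e_i\mapsto e_i+e_j$ minus the identity. It sends $e_S$ to $e_{S\setminus\{i\}\cup\{j\}}$ if $i\in S$ and $j\notin S$, and to zero otherwise. The product of the maps $N_{ji}N_{ij}$ over $i\in S_0$, $j\notin S_0$ is therefore the coordinate projection onto $e_{S_0}$. A nonzero invariant subspace thus contains one basis vector and, by permuting coordinates, all of them.

Next, every subspace $V$ of dimension $v$ satisfies

$$
\mathbb E_{A\in G}\dim(V\cap AV)\le v^2/D. \tag{4}
$$

This is a standard uncrossing argument. The function $F(L)=\mathbb E_A\dim(L\cap AV)-\frac vD\dim L$ on subspaces is $G$-invariant, and

$$
F(L_1+L_2)+F(L_1\cap L_2)\ge F(L_1)+F(L_2).
$$

Hence the sum of all maximizers of $F$ is an invariant maximizer. It equals $0$ or $E$, and $F$ vanishes at both. So $F(V)\le0$, which is (4).

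Let $\mu_W$ be the conditional law of $X$ given $W$, so that $\gamma=\mathbb E\operatorname{dist}(\mu_W,\mu_{W'})$. Fix one conditional law $\mu$ with $\mathbb E\operatorname{dist}(\mu,\mu_W)\le\gamma$. By invariance, $\mathbb E\operatorname{dist}(A\mu,\mu_W)\le\gamma$ for every $A\in G$. Thus $\operatorname{dist}(\mu,A\mu)\le2\gamma$ for every $A$, including the identity.

By (3), some subspace $V$, of dimension $v$ say, has $\operatorname{dist}(\mu,\mathcal U_V)\le11\gamma$. Consequently,

$$
v-\dim(V\cap AV)=\operatorname{dist}(\mathcal U_V,\mathcal U_{AV})\le24\gamma\qquad\text{for all }A\in G.
$$

With (4), this gives $\frac vD(1-\frac vD)\le24\gamma/D$. Also $\mathbb E\operatorname{dist}(\mu_W,\mathcal U_V)\le12\gamma$, so $|z-v/D|\le24\gamma/D$. The lemma follows because $z(1-z)$ is 1-Lipschitz on $[0,1]$. ∎

### 3.2 Polarization with a bounded block length

The constant in Lemma 2 does not depend on $d$. A bounded number of polarization steps therefore suffices, even though the alphabet $E$ has $2^D$ letters.

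**Theorem 2 (Polarization).** *Let $0<\delta,\varepsilon<1/4$. There is $N=N(k,\delta,\varepsilon)$ such that, for large $d$, there are an integer $1\le B\le N$ and a set $\mathcal A\subseteq E^B$ with*

$$
\log|\mathcal A|\ge(1-\varepsilon)BD,\qquad \operatorname{cost}(Y)\le\frac{BD}{(1-3\delta)\kappa}\quad\text{for all }Y\in\mathcal A.
$$

*Proof.* Take $g$ from Lemma 1, and let $X$ be uniform on the elements of cost at most $g$. Its law is $G$-invariant, $H(X)\ge(1-2\delta)\kappa g$, and $z_0:=H(X)/D=\Omega(1)$.

Start from the one-term sequence $(X)$. Given a random sequence $(U_i)$, take an independent copy $(U_i')$ and form

$$
(U_1+U_1',\ U_1',\ U_2+U_2',\ U_2',\ \dots).
$$

After $n$ steps we have a sequence $(U_i)$ of length $N=2^n$. Its terms are linear combinations of $N$ independent copies of $X$, and its law is $G$-invariant.

Put $z_i=H(U_i\mid U_1,\dots,U_{i-1})/D$, and let $\theta_n$ be the average of $z_i(1-z_i)$ after $n$ steps. By the chain rule and Lemma 2, one step replaces $z_i$ by two numbers $z_i\pm\eta_i$, where $\eta_i\ge z_i(1-z_i)/48$. The average of the $z_i$ stays equal to $z_0$, while

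$$
\theta_{n+1}=\theta_n-\operatorname{avg}_i\eta_i^2\le\theta_n-\theta_n^2/48^2.
$$

Hence $\theta_n\le48^2/n$. Fix $n$, independently of $d$, so that $\theta_n\le\varepsilon\delta z_0$.

Let $I=\{i:z_i\ge1-\varepsilon\}$ and $B=|I|$. For $i\notin I$ we have $z_i\le z_i(1-z_i)/\varepsilon$. Therefore $Nz_0\le B+\delta Nz_0$, and

$$
BD\ge(1-\delta)NH(X)\ge(1-3\delta)\kappa Ng.
$$

Let $\mathcal A$ be the support of $(U_i)_{i\in I}$. Each of its elements has cost at most $Ng$. Finally, $\log|\mathcal A|\ge H((U_i)_{i\in I})\ge\sum_{i\in I}z_iD\ge(1-\varepsilon)BD$. ∎

## 4 Main Result: The Counting Bound Is Tight

The set $\mathcal A$ may still have exponentially small density in $E^B$. The next lemma, proved in Section A.3, shows that it is nevertheless close to a typical tuple.

**Lemma 3 (Distance to a large set).** *For every $0<\delta<1$ there is $K=K(k,\delta)\ge1$ with the following property for large $d$. Let $\mathcal A\subseteq E^B$ have size at least $2^{BD-\Delta}$, and let $T$ be uniform on $E^B$. Then*

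$$
\mathbb E\min_{Y\in\mathcal A}\sum_{i=1}^B\operatorname{cost}(T_i+Y_i)\le\Big(\delta B+K\,\frac{\Delta+B\log(2BD)}{D}\Big)d^{k-1}.
$$

**Theorem 3 (Simultaneous covering).** *For every $\delta>0$ there is $C_0=C_0(k,\delta)$ such that, for large $d$, all $t\ge1$ and all $T_1,\dots,T_t\in E$,*

$$
\operatorname{cost}(T_1,\dots,T_t)\le(1+\delta)(t+C_0)\,D/\kappa.
$$

*Proof.* Take a small $\delta_0>0$ and the constant $K=K(k,\delta_0)$ of Lemma 3. Apply Theorem 2 with $\delta_0$ and $\varepsilon=\delta_0/K$. By Lemma 3, a uniform tuple $R\in E^B$ satisfies

$$
\mathbb E\operatorname{cost}(R)\le\frac{BD}{(1-3\delta_0)\kappa}+3\delta_0Bd^{k-1}\le(1+\delta)\frac{BD}{\kappa},
$$

provided $\delta_0$ is small in terms of $k$ and $\delta$.

Split the given tuple into blocks $T^{(1)},\dots,T^{(s)}\in E^B$, where $s=\lceil t/B\rceil$, padding with zeros. Use the same random $R$ for every block:

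$$
\operatorname{cost}(T_1,\dots,T_t)\le\operatorname{cost}(R)+\sum_{l=1}^s\operatorname{cost}(T^{(l)}+R).
$$

Each tuple on the right is uniform. Take expectations and use $(s+1)B\le t+2N$. ∎

### 4.1 Construction of the quantized network

The pieces are assembled in Algorithm 1.

> **Algorithm 1: Compression of a binary network.** The input is $f\in\mathcal F$ with $\|f\|=1$, and a precision $b$.
>
> 1. Subtract $O(\log d)$ successively sampled networks, each of width $O(d^{k-1})$, until the residual has norm at most $d^{-3k}$.
> 2. Expand the residual using (2). Round its $\chi_S$-coefficients to integer multiples of $2^{-b}d^{-3k}$.
> 3. Represent the resulting integer vector by Theorem 1, using Theorem 3 to treat $t$ digits at a time.
> 4. Use the auxiliary neurons to restore the lower order terms.

Step 1 accounts for almost all of the weight. When $b\gg\log d$, Step 3 accounts for almost all of the width. The only error comes from Step 2.

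### 4.2 Matching upper and lower bounds

**Theorem 4 (Main result).** *Consider either architecture, and let $0<\delta<1$. There is $C=C(k,\delta)$ such that the following hold for large $d$ and every integer $b\ge1$.*

1. *For every $f\in\mathcal F$ there is a network $\hat f$ with $\|f-\hat f\|\le2^{-b}\|f\|$, weight at most $(1+\delta)\|f\|$, and width at most*
$$
(1+\delta)\frac{Db}{\kappa}+Cd^{k-1}\log d.
$$
2. *If every $f$ with $\|f\|\le1$ is within $2^{-b}$ of a network of width $m$, with unrestricted real second layer weights, then*
$$
m\ge\frac{D(b-1)}{\kappa+b+3}.
$$

The proof is in Section A.4. Formula (1) follows, because $D/\kappa$ is asymptotic to $d^{k-1}/k!$ or $d/4$ in the two architectures.

**Remark 1.** Suppose $\log d\ll b\ll d$. Rounding the second layer weights to $b+O(\log d)$ bits at most doubles the error bound, and takes $o(d)$ bits per neuron. The whole network is then stored in $(1+o(1))Db$ bits. By comparing volumes, no encoding of the unit ball of $\mathcal F$ to this accuracy is asymptotically shorter. In particular, multi-level quantization cannot improve on binary quantization in the leading term.

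**Remark 2.** At every input, $|f(x)-\hat f(x)|$ is at most $\|f-\hat f\|$ times the largest absolute value of a neuron at $x$. So $\hat f$ nearly preserves any Lipschitz loss on bounded data, whatever the number of samples. One may take $f$ to be an optimal network for either training problem in [3]. One may also take the SDP predictor $2x^TZ^*x$ of [3], whose norm is at most $\pi\rho^*/\ln(1+\sqrt2)$ by the sampling identity proved there.

**Remark 3.** The $t$-th generalized covering radius $R_t$ of the Reed–Muller code $\mathrm{RM}(d-k-1,d)$ is the least $m$ such that any $t$ binary vectors indexed by $\{S:|S|\le k\}$ lie in the span of $m$ vectors of the form $(w^S)_{|S|\le k}$. Matching the coordinates with $|S|<k$ takes $O(td^{k-2})$ points, as in Section A.2. Theorem 3 handles the rest, and counting gives $(d+t)R_t\ge tD$. Hence

$$
R_t=(1+o(1))\,t\,d^{k-1}/k!\qquad\text{as } t\to\infty,\ t=o(d).
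$$

The leading term of the upper bound in [6] is $t\,d^{k-1}/(k-1)!$.

## 5 Conclusion

At high precision, binary two-layer networks are asymptotically optimal codes for the functions they can express. This holds for every target, for every polynomial activation of degree at least two, and for the bilinear activation.

Our proof finds the neurons by exhaustive search, and it is natural to ask what constant can be reached in polynomial time. It also leaves the constant undetermined when $b=O(\log d)$, where carries matter, and when $b$ is comparable to $d$, where the second layer holds a constant share of the bits.

## A Proofs

### A.1 Proof of Theorem 1

We first show that every vector in $\{0,1\}^D$ is, over the integers, a signed sum of at most $2^{k-1}d^{k-1}$ feature vectors. Let $|P|=k-1$, and let $y\in\{0,1\}^d$ be supported on indices larger than $\max P$. In the polynomial case, consider

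$$
\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}\,\phi(\mathbf 1_{P'}+y),
$$

where $\phi(w)$ is the feature vector of $w$. This has entry $y_i$ at $P\cup\{i\}$, and its terms cancel at every $S\not\supseteq P$. In the bilinear case, the single neuron with $w=\mathbf 1_P$ and $w'=y$ has the same effect. Summing over $P$ proves the claim.

Write $Z=\sum_{i=0}^{t-1}2^{iq}Z_i^{(0)}$ with integer vectors satisfying $\|Z_i^{(0)}\|_\infty<2^q$. In round $s=0,\dots,q-1$, the hypothesis supplies $M$ feature vectors $\phi_j$ and coefficients $c_{ij}\in\{0,1\}$ such that

$$
Z_i^{(s+1)}=\frac12\Big(Z_i^{(s)}-\sum_{j=1}^Mc_{ij}\phi_j\Big)
$$

is integral for every $i$. Give $\phi_j$ the coefficient $2^s\sum_ic_{ij}2^{iq}$. The $q$ rounds use $qM$ vectors, and their coefficients sum to at most $M2^{tq}$.

The part of $Z$ not yet represented is $\sum_i2^{(i+1)q}Z_i^{(q)}$. Since $\|Z_i^{(s+1)}\|_\infty\le\frac12\|Z_i^{(s)}\|_\infty+M$, we have $\|Z_i^{(q)}\|_\infty\le2M+1$. Expand the positive and negative parts of each $Z_i^{(q)}$ in binary, and apply the first paragraph to each digit. This adds $O(td^{k-1}\log(2M))$ vectors, whose coefficients have absolute sum $O(tMd^{k-1}2^{tq})$. ∎

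### A.2 Proof of Lemma 1

*Part 1.* A bilinear feature vector equals $w\wedge w'$ modulo two, so that case is immediate. In the polynomial case, as a function on $\mathbb F_2^d$,

$$
(Aw)^S=\sum_{|S'|=|S|}\det(A_{S,S'})\,w^{S'}+(\text{terms of degree less than }|S|),
$$

because permanents and determinants agree modulo two. So if $(w_j)$ realizes $T$, then $(Aw_j)$ realizes $AT$.

*Part 2.* In the polynomial case, the $2^k$ points of $\operatorname{span}(e_1,\dots,e_k)$ realize $e_1\wedge\dots\wedge e_k$. By Part 1, every decomposable tensor $a_1\wedge\dots\wedge a_k$ has cost at most $2^k$. In the bilinear case it has cost at most one.

Grouping basis vectors by their first $j-1$ indices writes any element of $\bigwedge^j\mathbb F_2^d$ as a sum of at most $d^{j-1}$ decomposable tensors. This gives the first bound. If $a_1,\dots,a_r$ is a basis of $\ker\pi$, every element of $\ker\bigwedge^k\pi$ has the form $\sum_la_l\wedge Q_l$ with $Q_l\in\bigwedge^{k-1}\mathbb F_2^d$. This gives the second.

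*Part 3.* In the bilinear case, take $g=\lfloor\delta d/2\rfloor$ and consider

$$
\sum_{j=1}^g(e_j+y_j)\wedge(e_{g+j}+y_j'),
$$

where $y_j,y_j'$ are supported on indices larger than $2g$. For $i>2g$, the entries at $\{j,i\}$ and $\{g+j,i\}$ are $y'_{j,i}$ and $y_{j,i}$. We thus obtain $2^{2g(d-2g)}\ge2^{(1-\delta)\kappa g}$ distinct tensors.

In the polynomial case, put $n=\lfloor\delta d\rfloor$ and $g_0=\binom n{k-1}$. For each $(k-1)$-subset $P$ of $[n]$, take a point $\mathbf 1_P+y_P$, where $y_P$ is supported on indices larger than $n$. For $i>n$, the moment of this list at $P\cup\{i\}$ is $y_{P,i}$. So the $2^{g_0(d-n)}$ lists have distinct moments of degree $k$.

There are only $2^{O(d^{k-1})}$ patterns of lower moments modulo two. Keep the lists with the most common pattern. One fixed list of $O(d^{k-2})$ extra points cancels it: correct degree zero with at most one point, then correct degrees $j=1,\dots,k-1$ in turn by the construction of Part 2, with $j$ in place of $k$. Each correction leaves smaller degrees unchanged. The extra points shift all degree-$k$ moment vectors by the same tensor, so these remain distinct.

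We obtain $2^{g_0(d-n)-O(d^{k-1})}$ tensors of cost at most $g=g_0+O(d^{k-2})$. For large $d$, the exponent is at least $(1-2\delta)dg$. ∎

### A.3 Proof of Lemma 3

*Step 1: few multilinear forms are biased.* For a $j$-linear form $Q$ on $\mathbb F_2^r$, let $\operatorname{bias}(Q)=\mathbb E(-1)^{Q(y_1,\dots,y_j)}\in[0,1]$, with independent uniform arguments. Let $L_j(\tau)$ be the logarithm of the number of forms of bias at least $\tau$, where $0<\tau\le1$.

A bilinear form has bias $2^{-\operatorname{rank}}$, so $L_2(\tau)\le2r\log(1/\tau)$. Now let $j\ge3$ and $\operatorname{bias}(Q)\ge\tau$. For at least a $\tau/2$ fraction of vectors $y$, the slice $Q(y,\cdot,\dots,\cdot)$ has bias at least $\tau/2$. These vectors span a subspace of codimension at most $\log(2/\tau)$. Describing a suitable basis of $\mathbb F_2^r$ and the slices along it gives

$$
L_j(\tau)\le r^2+rL_{j-1}(\tau/2)+r^{j-1}\log(2/\tau).
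$$

By induction,

$$
L_k(\tau)=O\big(r^{k-1}\log(2/\tau)\big). \tag{5}
$$

*Step 2: a large set projects onto almost everything.* Put $r=\lfloor2^{-k-1}\delta d\rfloor$ and $n=d-r$. Suppose that $\mathcal A\subseteq E$ has size at least $2^{D-\Delta}$, where $\Delta\le\frac12\binom rk$. Let $X$ be uniform on $\mathcal A$, viewed as an alternating $k$-linear form on row vectors.

Independently of $X$, choose independent uniform $y_1,\dots,y_n\in\operatorname{span}(e_{n+1},\dots,e_d)$. Let $\pi$ be the surjection with rows $a_i=e_i+y_i$. The coordinates of $Y=(\bigwedge^k\pi)X$ are

$$
Y_S=X(a_i:i\in S),\qquad S\subseteq[n],\ |S|=k.
$$

Fix $S$, and condition on $(y_i)_{i\notin S}$. Express $X$ in the basis consisting of $a_i$ for $i\in[n]\setminus S$ and $e_i$ for all other $i$. Let $Q$ be the block of $\binom rk$ coordinates whose indices all exceed $n$, and let $R$ consist of the remaining coordinates. The pair $(Q,R)$ is uniform on a set of size $|\mathcal A|$, and is independent of $(y_i)_{i\in S}$.

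Every $S'\ne S$ contains an index in $[n]\setminus S$. By multilinearity, $Y_{S'}$ is therefore a function of $(R,y)$. On the other hand,

$$
Y_S=Q(y_i:i\in S)+(\text{a function of }(R,y)).
$$

Let $Q'$ be a conditionally independent copy of $Q$ given $R$. Then

$$
\mathbb E\Big[\mathbb E\big[(-1)^{Y_S}\mid R,y\big]^2\Big]=\mathbb E\operatorname{bias}(Q+Q').
$$

Given $R$, the form $Q'$ is uniform on a fiber $F_R$. Since $R$ takes at most $2^{D-\binom rk}$ values,

$$
\mathbb E\,|F_R|^{-1}\le2^{D-\binom rk}/|\mathcal A|\le2^{-\frac12\binom rk}.
$$

Take $\tau=d^{-3k}$. By (5), for large $d$,

$$
\mathbb E\operatorname{bias}(Q+Q')\le\tau+2^{L_k(\tau)-\frac12\binom rk}\le2\tau.
$$

By Jensen's inequality, the conditional bias of $Y_S$, given $y$ and any collection of other coordinates of $Y$, has expected absolute value at most $\sqrt{2\tau}$. Replace the coordinates of $Y$ by uniform bits one at a time. This shows that the total variation distance from the law of $Y$ given $y$ to the uniform law is, on average over $y$, at most $D\sqrt{2\tau}=o(1)$. Hence, for some $\pi$, the image of $\mathcal A$ contains a $1-o(1)$ fraction of $\bigwedge^k\mathbb F_2^n$.

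*Step 3: the case $B=1$.* Under the hypothesis of Step 2, a uniform $T$ lies in $\mathcal A+\ker\bigwedge^k\pi$ with probability $1-o(1)$. By Lemma 1, its expected distance in cost from $\mathcal A$ is at most

$$
2^krd^{k-2}+o(d^{k-1})\le\delta d^{k-1}.
$$

If instead $\Delta>\frac12\binom rk$, use the bound $2^kd^{k-1}$. Choose a constant $K$ with $K\ge2^{k+1}D/\binom rk$ for all large $d$. In both cases,

$$
\mathbb E\min_{Y\in\mathcal A}\operatorname{cost}(T+Y)\le(\delta+K\Delta/D)\,d^{k-1}. \tag{6}
$$

*Step 4: induction on $B$.* Classify the first coordinates occurring in $\mathcal A\subseteq E^B$ by the integer part of the logarithm of their fiber size. There are at most $BD$ classes, so one class $\mathcal A_1$ accounts for at least $|\mathcal A|/(BD)$ tuples. Thus $|\mathcal A_1|=2^{D-\Delta_1}$, and all its fibers have size at least $2^{(B-1)D-\Delta_2}$, where

$$
\Delta_1+\Delta_2\le\Delta+\log(2BD).
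$$

Choose $Y_1\in\mathcal A_1$ nearest to $T_1$, and use (6). Since $T_2,\dots,T_B$ are independent of $T_1$, the induction hypothesis applies to the fiber over $Y_1$. Adding the two bounds proves the lemma. ∎

### A.4 Proof of Theorem 4

*Upper bound.* Assume $\|f\|=1$. We follow Algorithm 1.

For the sampling step, attach to each neuron the sign vector $\Phi=(u^S)_{|S|\le k}$, or $\Phi=(u_iv_l)_{i,l}$ in the bilinear case. The function $h$ computed by a network depends only on $\mu=\sum_j\alpha_j\Phi_j$. By linear programming duality,

$$
\|h\|\le\max\{c^T\mu:\ |c^T\Phi|\le1\text{ for all neurons}\}.
$$

The Bohnenblust–Hille inequality on the Boolean cube [5] states that a multilinear polynomial of degree at most $k$, bounded by one on the cube, has coefficient vector of $\ell_{2k/(k+1)}$ norm at most a constant $C_k$, whatever the number of variables. Hölder's inequality gives

$$
\|h\|\le C_k\|\mu\|_{2k/(k-1)}. \tag{7}
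$$

Write $f$ as a convex combination of signed neurons, and let $f_1$ average $m_0$ independent samples from it. By Hoeffding's inequality, each coordinate of the error in $\mu$ has fourth moment at most $16/m_0^2$. There are $O(d^k)$ coordinates, and $2k/(k-1)\le4$. So (7) yields

$$
\mathbb E\|f-f_1\|=O\big(\sqrt{d^{k-1}/m_0}\big).
$$

With a suitable $m_0=O(d^{k-1})$, some outcome has $\|f-f_1\|\le\delta/4$. Repeat on the rescaled residual, for $\lceil2k\log d\rceil$ rounds in all. The sampled networks have total width $O(d^{k-1}\log d)$ and total weight at most $(1-\delta/4)^{-1}\le1+\delta/2$. The final residual $h$ has $\|h\|\le d^{-3k}$.

By (2), we can write $h=\sum_Sa_S\chi_S+\psi$, where $|a_S|\le2d^{-3k}$ and $\psi$ is an auxiliary network of weight $O(d^{-2k-1})$. Put $\omega=2^{-b}d^{-3k}$, and let $Z_S$ be $a_S/\omega$ rounded toward zero. Then $\|Z\|_\infty\le2^{b+1}$, and the function $\hat h=\omega\sum_SZ_S\chi_S+\psi$ satisfies

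$$
\|h-\hat h\|\le2^kD\omega\le2^{-b}.
$$

Apply Theorem 3 with $\delta/3$, and fix an integer $t\ge3C_0/\delta$. Every $t$-tuple then has cost at most $M=\lfloor(1+\delta)tD/\kappa\rfloor$. Theorem 1, with $q=\lceil(b+2)/t\rceil$, writes $Z=\sum_j\alpha_j\phi_j$ using at most

$$
(1+\delta)Db/\kappa+O(d^{k-1}\log d)
$$

terms, with $\sum_j|\alpha_j|=O(2^bd^{2k-2})$.

By (2), the network formed by these neurons with coefficients $\omega\alpha_j$ differs from $\hat h$ by an auxiliary network. Correcting this difference adds $O(d^{k-1})$ neurons. The resulting network computes $\hat h$ and has weight

$$
O\big(\omega\,2^bd^{2k-2}\,d^{k-1}\big)+O(d^{-2k-1})=O(d^{-3}),
$$

which is at most $\delta/2$ for large $d$. Adding the sampled networks gives $\hat f$.

*Lower bound.* Put $\epsilon=2^{-b}$. Every approximating network computes a function of norm at most two, lying in one of at most $2^{\kappa m}$ subspaces of dimension at most $m$. In each subspace, the ball of radius two is covered by at most $(8/\epsilon)^m$ balls of radius $\epsilon$. So the unit ball of $\mathcal F$ is covered by at most $2^{(\kappa+b+3)m}$ balls of radius $2\epsilon$.

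The functions $\chi_S$ are independent, so $\dim\mathcal F\ge D$. Comparing volumes gives $(\kappa+b+3)m\ge D(b-1)$. ∎
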